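\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hH}{\widehat H}
\newcommand{\hG}{\widehat G}
\newcommand{\hS}{\widehat S}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}
\title{The Staircase of Uncertainty -- Iterating Greenwood's Formula to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greenwood's formula estimates a variance, and its own variance can be estimated
in turn. We ask what happens when this step is repeated indefinitely. On the
log-survival scale, we construct a count-based variance formula of every order
$k$, starting from the Greenwood sum. These formulas tend to zero doubly
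exponentially in $k$ for every sample in which at least three subjects outlive
the last failure used. The growth constant $2.574\ldots$ behind this statement
is sharp, and three cannot be replaced by two. Under independent censoring and
a local bound on the censoring hazard, the formula of order $k+1$ is relatively
consistent for the actual sampling variance of the formula of order $k$ if and
only if $4^k/n\to0$. In that range a studentized central limit theorem holds.
Outside it, no estimator of the $k$th variance is locally uniformly relatively
consistent, even when the censoring distribution is known. On the original
Greenwood scale without censoring, the iteration is exactly the chaotic
logistic map. Nevertheless, the same threshold holds there, in measure over the
parameters, for every design with finitely many censoring times.
\end{abstract}

\section{Introduction}

A reported survival probability is accompanied by an estimated variance. When
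that variance is itself analysed, one needs its variance, which is again only
an estimate. \citet[Chapter~1]{MT77} describe this regress as a staircase whose
upper steps disappear in mist. In practice one stops after the first or second
step.

For the Kaplan--Meier estimator \citep{KM58}, the first step is Greenwood's
formula \citep{Gre26}, whose consistency is contained in \citet{Gill80}; the
influence-function approach goes back to \citet{Reid81}. The second step is
recent. \citet{Rod26} obtains the limiting variances $v_H$ of the Greenwood sum
and $v_G$ of Greenwood's estimator. \citet{Rod24} constructs count-based
estimators of both and proves consistency for the actual sampling variance of
Greenwood's estimator. These two papers are the closest predecessors of ours.
For general smooth functionals, \citet{Ber84} studies the corresponding second
step for the jackknife. The iterated jackknife of \citet{Hou97} is a different
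construction, whose terms refine bounds on a single variance.

We ask two questions about the staircase as a whole. Does the sequence of
variances of variances converge? And how many of its terms can be learned from
$n$ subjects? We are not aware of an earlier treatment of either question.
Repeating the Delta method does not answer them, because the degree of the
formula doubles at each step and fixed-order remainder bounds give no control
as the order grows.

On the log-survival scale, both questions have sharp answers. The estimated
sequence converges as soon as three subjects remain at risk, and it can be
learned exactly up to the orders $k$ with $\log_4n-k\to\infty$. The main
observation is that every order is a \emph{positive} combination of iterated
integrals of $1/y$ and $1/y-1$, where $y$ is the at-risk probability. As a
result, the sampling error at all orders simultaneously is bounded by the
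effect of one small shift in time. The threshold amounts to a degree of order
$o(\sqrt n)$, the range in which elementary symmetric polynomials of growing
order are asymptotically normal \citep{vEH88}. On the original Greenwood scale
positivity fails. The zero of $v_G$ at the uncensored median, noted by
\citet{Rod24}, turns out to be the first of a dense set of zeros generated by
the logistic map.

We first fix notation and state the results. We then derive the recursion and
the growth bounds, and validate the estimators at growing order. The original
Greenwood scale is treated last. Section~\ref{sec:disc} discusses what remains
open, and the Appendix contains two empirical-process bounds.

\section{Setup, Notation, and Assumptions}

\subsection{Observed data and Greenwood quantities}

The time point $t>0$ is fixed and mostly suppressed. For an event time $T$ and
a censoring time $C$, let $X=T\wedge C$, $\Delta=\mathbf 1\{T\le C\}$ and
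$Z=(X,\Delta)$. Put $Y(u)=\mathbf 1\{X\ge u\}$ and
$N(u)=\Delta\mathbf 1\{X\le u\}$. Let $P$ be the law of $Z$ and $P_n$ the
empirical law of $Z_1,\dots,Z_n$. At the observed failure times $t_j\le t$,
there are $d_j$ failures among $n_j$ subjects at risk. The Kaplan--Meier
estimator, the Greenwood sum and Greenwood's estimator are
\[
\hS_n=\prod_j\Big(1-\frac{d_j}{n_j}\Big),\qquad
\hH_n=\sum_jD_j,\quad D_j=\frac{d_j}{n_j(n_j-d_j)},\qquad
\hG_n=\hS_n^2\hH_n .
\]
We write $n_*$ for the value of $n_j-d_j$ at the last failure time up to $t$.
A sample is \emph{regular} if such a failure exists and $n_*\ge1$. On other
samples all variance estimators are set to zero.

For any law $Q$ of $Z$, let $y_Q(u)=E_QY(u)$ and $\nu_Q(u)=E_QN(u)$, and let
$S_Q$ be the product-limit function with hazard measure $d\nu_Q/y_Q$. Put
\[
\Lambda_Q(u)=-\log S_Q(u),\qquad
\Lambda^c_Q(u)=-\log y_Q(u)-\Lambda_Q(u-).
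\]
The function $\Lambda_Q^c$ is nonnegative, nondecreasing and left-continuous.
Under independent censoring it is $-\log Q(C\ge u)$. The subscript is dropped
for $Q=P$. Let $\mathcal P$ be the class of laws with $y_Q(t)>0$ for which
$d\nu_Q$ has a density on $[0,t]$. For $P\in\mathcal P$, the process
$M=N-\int Y\,d\Lambda$ is the usual counting-process martingale.

\subsection{Iterated variances and their scaling}

A functional $F$ on $\mathcal P$ has influence function $\phi$ at $P$ if
$E\phi=0$ and
\[
F(Q)-F(P)=E(\phi\psi)+O(\|\psi\|_\infty^2)
\qquad\text{for laws }dQ=(1+\psi)\,dP .
\]
We then write $\Gamma F(P)=E\phi^2$ for its first-order variance. Define
\[
h_0=\log S(t),\quad h_{k+1}=\Gamma h_k,\qquad\qquad
g_0=S(t),\quad g_{k+1}=\Gamma g_k .
\]
All these functionals are shown to exist below. The known ones are
\[
h_1=h=\int_0^t\frac{d\Lambda}{y},\qquad h_2=v_H,\qquad
g_1=S(t)^2h,\qquad g_2=v_G .
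\]
Each step squares the scale and divides it by $n$. The $k$th variance on the
reporting scale is therefore
\[
H_{n,k}=n^{-m_k}h_k(P),\qquad m_k=2^k-1 .
\]

\subsection{Risk profiles and count-based estimators}

The \emph{risk profile} of $Q$ is the pair $(\ell,x)$ given by
$\ell=\Lambda_Q(t)$ and
\begin{equation}\label{eq:profile}
\log x(s)=s+\Lambda_Q^c\{q(s)\},\qquad
q(s)=t\wedge\inf\{u:\Lambda_Q(u)\ge s\},\qquad s>0 .
\end{equation}
We put $z=x-1$. For $Q\in\mathcal P$ and $s\le\ell$, we have
$x(s)=1/y_Q\{q(s)\}$, the reciprocal at-risk probability on the
cumulative-hazard time scale. In all cases $x$ is left-continuous and
\begin{equation}\label{eq:mono}
s\mapsto e^{-s}x(s)\quad\text{is nondecreasing and at least }1 .
\end{equation}
On $(0,\ell]$, every such profile is that of a law in $\mathcal P$: take a unit
exponential $T$ and $P(C\ge s)=e^s/x(s)$, and rescale time.

The functionals $h_k$ and $g_k$ will be seen to depend only on the profile on
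$(0,\ell]$. They can thus be evaluated at the profile of a regular sample. That
profile has one segment per failure time, along which $x$ increases from
$n/n_j$ to $n/(n_j-d_j)$ with $dx=x\,ds$. We define
\[
\boxed{\ \hH_{n,k}=n^{-m_k}h_k(P_n),\qquad \hG_{n,k}=n^{-m_k}g_k(P_n).\ }
\]
Then $\hH_{n,1}=\hH_n$ and $\hG_{n,1}=\hG_n$ exactly. Remark~\ref{rem:counts}
describes the higher orders in terms of counts.

\subsection{Regularity assumptions}

\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item \textbf{Independent censoring.} The subjects are i.i.d., and $T$ and $C$
are independent.
\item \textbf{Positivity.} $y(t)>0$.
\item \textbf{Event hazard.} $T$ has a hazard function $\lambda$ on $[0,t]$,
and $\Lambda(t)>0$.
\item \textbf{Local censoring bound.} There are $K_0<\infty$ and $t_0<t$ with
$0<\Lambda(t_0)<\Lambda(t)$ such that
\[
\log\{y(u)/y(u')\}\le K_0\{\Lambda(u')-\Lambda(u)\},
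\qquad t_0\le u\le u'\le t .
\]
\end{enumerate}
Condition (A4) holds if, just before $t$, the event hazard is bounded away from
zero and $C$ has a bounded hazard. Censoring at earlier times is unrestricted.
Below, $K$ denotes a finite constant that may change between occurrences and
never depends on $n$ or $k$.

\section{Size and Estimability of the Iterated Variances}

Define $c_1=1$ and $c_{k+1}=m_k^2c_k^2$, which gives $1,1,9,3969,\dots$. Taking
logarithms, as is usual for such recurrences \citep{AS73}, shows that
$c_k^{1/2^k}$ increases to
\[
\kappa=\prod_{j\ge1}(2^j-1)^{2^{-j}}
=4\prod_{j\ge1}(1-2^{-j})^{2^{-j}}=2.574\ldots .
\]
The first two factors of the last product already give $\kappa^2<4\sqrt3<7$.
Our first result is deterministic and allows ties.

\begin{theorem}[Growth of the iterated variances]\label{thm:size}
For every regular sample and every $k\ge1$,
\begin{equation}\label{eq:size}
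\boxed{\ 0<\hH_{n,k}\le c_k\,n_*^{-m_k},\qquad
\hH_{n,k+1}\ge m_k^2\,\hH_n\,\hH_{n,k}^2 .\ }
\end{equation}
The limit of $\hH_{n,k}^{1/2^k}$ as $k\to\infty$ exists and lies in
$[1/n_*,\kappa/n_*]$. Neither $c_k$ nor $\kappa$ can be reduced. In particular,
$\hH_{n,k}\to0$ doubly exponentially whenever $n_*\ge3$, whereas
$\hH_{n,k}\to\infty$ for some samples with $n_*=2$.
\end{theorem}

The second inequality says that the estimated relative standard error at order
$k$ is at least $2^k-1$ times that of the Kaplan--Meier estimator. If the
latter is $5\%$, the former is at least $75\%$ at order four. The next theorem,
our main result, shows that this doubling determines how far one can go. Let
$P_\theta$ be the law obtained by multiplying $\lambda$ by $\theta$ on $[0,t]$
and leaving the censoring distribution unchanged.

\begin{theorem}[Threshold for estimability]\label{thm:main}
Under (A1)--(A4),
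\begin{equation}\label{eq:uniform}
\sup_{k\ge1}\,2^{-k}\big|\log(\hH_{n,k}/H_{n,k})\big|=O_p(n^{-1/2}).
\end{equation}
For any sequence $k=k_n\ge1$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $4^k/n\to0$.
\item $\hH_{n,k+1}/\operatorname{Var}(\hH_{n,k})\toP1$.
\item $\hH_{n,k}/H_{n,k}\toP1$.
\item Some sequence of estimators $\tilde h_n$ satisfies
$\tilde h_n/h_k(P_{\theta_n})\to1$ in $P_{\theta_n}$-probability, both for
$\theta_n=1$ and for $\theta_n=1+n^{-1/2}$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:clt}
\boxed{\ \frac{\operatorname{Var}(\hH_{n,k})}{H_{n,k+1}}\to1,\qquad
\frac{\hH_{n,k}-H_{n,k}}{\hH_{n,k+1}^{1/2}}\Rightarrow N(0,1).\ }
\end{equation}
\end{theorem}

For the original scale we also consider \emph{life-table designs}. Here
censoring occurs only at fixed times $0<\tau_1<\dots<\tau_J<t$, where $J\ge0$,
and follow-up ends at $t$. A subject passes alternately through $J+1$ intervals
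and $J$ censoring times. Let $1/\xi_i$ be the conditional probability of
remaining at risk through the $i$th of these $D=2J+1$ stages, so that
$\xi\in(1,\infty)^D$. To specify a law $P_\xi$, take the hazard constant on
each interval. Estimators $\tilde g_n$ are \emph{relatively consistent in
measure} if
\[
\int_\Xi P_\xi\big\{|\tilde g_n/g_{k_n}(P_\xi)-1|>\eta\big\}\,d\xi\to0
\]
for every $\eta>0$ and every compact box $\Xi\subset(1,\infty)^D$.

\begin{theorem}[Original Greenwood scale]\label{thm:G}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every regular sample and $k\ge1$,
$0\le\hG_{n,k}\le c_{k+1}\hS_n^{2^k}n_*^{-m_k}$. Hence $\hG_{n,k}\to0$ doubly
exponentially in $k$ whenever $n_*\ge6$.
\item Without censoring, the numbers $\gamma_k=4^kg_k$ satisfy
\[
\boxed{\ \gamma_0=S(t),\qquad \gamma_{k+1}=4\gamma_k(1-\gamma_k).\ }
\]
Thus $g_k=0$ exactly when $S(t)=\sin^2(j\pi/2^k)$ for an integer $j$.
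\item In every life-table design, $g_{k_n}(P_n)$ is relatively consistent in
measure if $4^{k_n}/n\to0$. If $4^{k_n}/n\not\to0$, no estimator is.
\end{enumerate}
\end{theorem}

The dense set of zeros in (b) is the reason for averaging over $\xi$ in (c).

\section{Recursive Delta-Method Framework}

\subsection{A positive recursion}

Let $\mathcal C_m$ be the set of finite linear combinations, with nonnegative
coefficients, of integrals
\begin{equation}\label{eq:I}
I(\ell,x)=\int_{0<s_1<\dots<s_r<\ell}\ \prod_{i=1}^rw_i\{x(s_i)\}\,
ds_1\cdots ds_r,\qquad w_i(x)=x^{a_i}(x-1)^{b_i},
\end{equation}
with integers $a_i\ge1$, $b_i\ge0$ and $\sum_i(a_i+b_i)=m$. Note that $r\le m$
and $h=\int_0^\ell x\,ds\in\mathcal C_1$.

Let $I_i^-(s)$ be the ordered integral of the first $i-1$ factors over $(0,s)$,
and $I_i^+(s)$ that of the last $r-i$ factors over $(s,\ell)$. Empty integrals
equal one. Put
\[
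\alpha=\sum_iI_i^-\,w_i(x)\,I_i^+,\qquad
\beta=\sum_iI_i^-\,xw_i'(x)\,I_i^+,\qquad
B(s)=\int_s^\ell\beta .
\]
These definitions extend linearly to combinations of integrals.

\begin{lemma}[Variance recursion]\label{lem:rec}
At $P\in\mathcal P$, a functional $F\in\mathcal C_m$ has influence function
\begin{equation}\label{eq:phi}
\phi=\int_0^t\frac{\alpha\circ\Lambda}{y}\,dM
-\int_0^t(\beta\circ\Lambda)\,\frac{Y-y}{y}\,d\Lambda .
\end{equation}
If $dQ=(1+\psi)\,dP$ and $m\|\psi\|_\infty\le1/2$, then, with an absolute
constant $K$,
\begin{equation}\label{eq:taylor}
\Big|F(Q)-F(P)-\int\phi\,dQ\Big|\le Km^2\|\psi\|_\infty^2F(P).
\end{equation}
Furthermore,
\begin{equation}\label{eq:rec}
\boxed{\ \Gamma F=\int_0^\ell\big(x\alpha^2+2x\alpha B+2z\beta B\big)\,ds\ }
\end{equation}
belongs to $\mathcal C_{2m+1}$. Consequently $h_k\in\mathcal C_{m_k}$ for all
$k\ge1$.
\end{lemma}

For $F=h$, formulas \eqref{eq:phi} and \eqref{eq:rec} are those of
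\citet[Theorem~7 and Proposition~13]{Rod26}.

\begin{proof}
In the original time variable, $I(Q)$ is the integral of
$\prod_iw_i\{1/y_Q(u_i)\}\,d\Lambda_Q(u_i)$ over $u_1<\dots<u_r\le t$. Put
$\psi_1(u)=\psi(u,1)$, $\psi_+(u)=E(\psi\mid X\ge u)$ and
$\psi_-(u)=E(\psi\mid X<u)$. Passing from $P$ to $Q$ multiplies $d\Lambda$,
$1/y$ and $1/y-1$, respectively, by
\[
\frac{1+\psi_1}{1+\psi_+},\qquad\frac1{1+\psi_+},\qquad
\frac{1+\psi_-}{1+\psi_+}.
\]
The nonnegative integrand is therefore multiplied by at most $3m$ factors
$(1+e)^{\pm1}$ with $|e|\le\|\psi\|_\infty$. Their product differs from its
linearization by at most $Km^2\|\psi\|_\infty^2$. By the product rule, the
linear term integrates to
\[
\int_0^t\big\{(\alpha\circ\Lambda)(\psi_1-\psi_+)
-(\beta\circ\Lambda)\psi_+\big\}\,d\Lambda .
\]
This is $E(\phi\psi)$, since $E(\psi\,dM)=y(\psi_1-\psi_+)\,d\Lambda$ and
$E(\psi Y)=y\psi_+$. We have proved \eqref{eq:phi} and \eqref{eq:taylor}.

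Call the first integral in \eqref{eq:phi} $A$. Its variance is
$\int x\alpha^2ds$. For $u<u'$, the covariance of $Y(u)/y(u)$ and $Y(u')/y(u')$
is $1/y(u)-1$, so the second integral has variance $2\int z\beta B\,ds$. The
part of $A$ over $[u,t]$ is uncorrelated with $Y(u)$, and $dM=-d\Lambda$ on
$[0,u)$ when $Y(u)=1$. Hence
\[
E\{A\,Y(u)/y(u)\}=-\int_0^{\Lambda(u)}x\alpha\,ds ,
\]
and the cross term is $2\int x\alpha B\,ds$. This gives \eqref{eq:rec}.

Finally, $xw_i'=a_ix^{a_i}z^{b_i}+b_ix^{a_i+1}z^{b_i-1}$ has nonnegative
coefficients, is divisible by $x$, and has the same degree in $(x,z)$ as $w_i$.
Expand \eqref{eq:rec} and split each domain of integration according to the
order of its variables. This is the shuffle product of iterated integrals
\citep{Ree58}. Every resulting term has the form \eqref{eq:I} with degree
$2m+1$ and a nonnegative coefficient.
\end{proof}

\begin{remark}[Count-based form]\label{rem:counts}
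On each segment of an empirical profile, $w_i(x)\,ds=\{w_i(x)/x\}\,dx$ is a
polynomial differential. Thus $\hH_{n,k}$ is a polynomial in $1/n$, the $1/n_j$
and the $1/(n_j-d_j)$, obtained from \eqref{eq:rec} by elementary integration.
For example,
\[
\hH_{n,2}=\sum_j\frac{D_j}{(n_j-d_j)^2}
+\sum_jD_j^2\Big(\frac1{n_j}-\frac1n\Big)
+2\sum_{i<j}D_iD_j\Big(\frac1{n_i}+\frac1{n_i-d_i}-\frac1n\Big).
\]
The first sum is the diagonal term of \citet{Rod24}. Without ties, the last
term is $(n-1)/n$ times the pairwise correction given there, and the middle sum
is of smaller order.
\end{remark}

\subsection{Monotonicity of the influence weights}

For $F\in\mathcal C_m$ and a given profile, write $f(s)=F(s,x)$ for the value
obtained with upper limit $s$ in place of $\ell$. Put $f(s)=0$ for $s\le0$.

\begin{lemma}\label{lem:weights}
The function $f$ is nondecreasing and convex. The function $\alpha$ is
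nondecreasing, and
\[
mF\le B(0)\le\alpha+B\le f'(\ell-)\quad\text{on }(0,\ell].
\]
Moreover, $\Gamma F\ge m^2hF^2$.
\end{lemma}

\begin{proof}
All assertions but the last are linear in $F$, so consider a single integral.
Its left derivative $f'=I_r^-w_r(x)$ is nonnegative and nondecreasing, and
equals $\alpha(\ell)$ at $\ell$. We have $(I_{i+1}^-)'=I_i^-w_i$ and
$(I_i^+)'=-w_{i+1}I_{i+1}^+$ almost everywhere. When $\alpha$ is
differentiated, the terms containing these derivatives cancel in pairs. By
\eqref{eq:mono}, what remains satisfies
\[
d\alpha=\sum_iI_i^-I_i^+\,d\{w_i(x)\}\ \ge\ \beta\,ds=-dB .
\]
Thus $\alpha$ and $\alpha+B$ are nondecreasing, which gives
$B(0)\le\alpha+B\le\alpha(\ell)$. Since $xw_i'\ge(a_i+b_i)w_i$, we also have
$B(0)\ge mF$.

Now let $F$ be general. By \eqref{eq:mono},
$\int_0^sx\le x(s)(1-e^{-s})\le z(s)$. Fubini's theorem then gives
$2\int z\beta B\,ds\ge\int xB^2ds$. Therefore
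$\Gamma F\ge\int x(\alpha+B)^2ds\ge hm^2F^2$.
\end{proof}

\section{Derivation of the Growth Bounds}\label{sec:growth}

We prove Theorem~\ref{thm:size} by comparing an arbitrary profile with the
uncensored one. For $F\in\mathcal C_m$, let $F^\circ$ be the finite number
obtained by replacing both $x(s)$ and $z(s)$ by $e^s$ and integrating over
$-\infty<s_1<\dots<s_r<0$. By \eqref{eq:mono},
$z(s)\le x(s)\le x(\ell)e^{s-\ell}$ on $(0,\ell]$. Hence
\begin{equation}\label{eq:envelope}
F(\ell,x)\le F^\circ x(\ell)^m .
\end{equation}
Without censoring $x(s)=e^s$, and monotone convergence gives
$e^{-m\ell}F(\ell,x)\to F^\circ$ as $\ell\to\infty$.

In the uncensored model, the parameter $\xi=1/S(t)=e^\ell$ satisfies
$\Gamma\xi=\xi^2(\xi-1)$. By the chain rule, $h_k=p_k(\xi)$, where
\begin{equation}\label{eq:pk}
p_1(\xi)=\xi-1,\qquad p_{k+1}(\xi)=\xi^2(\xi-1)\,p_k'(\xi)^2 .
\end{equation}
The leading term of $p_k$ is $c_k\xi^{m_k}$, so $h_k^\circ=c_k$. Next, the term
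$x\alpha^2$ in \eqref{eq:rec} shows by induction that $h_k$ contains
$\int x^{m_k}ds$ with coefficient at least one. Together with
Lemma~\ref{lem:weights}, this gives, for every profile,
\begin{equation}\label{eq:bounds}
\int_0^\ell x^{m_k}ds\le h_k\le c_k\,x(\ell)^{m_k},\qquad
h_{k+1}\ge m_k^2\,h\,h_k^2 .
\end{equation}
The last inequality makes $(hh_k)^{1/2^k}$ nondecreasing. For $\ell>0$, the
sequence $h_k^{1/2^k}$ therefore converges. Its limit lies in
$[x(\ell),\kappa x(\ell)]$ by \eqref{eq:bounds} and the left-continuity of $x$.
A regular sample has $x(\ell)=n/n_*$, and rescaling yields \eqref{eq:size} and
the stated limit.

For sharpness, take uncensored samples with $n_*$ fixed and $n\to\infty$. Then
\[
\hH_{n,k}=n^{-m_k}p_k(n/n_*)\to c_kn_*^{-m_k}.
\]
Also, $\lim_j\hH_{n,j}^{1/2^j}\ge(\hH_n\hH_{n,k})^{1/2^k}$ for every $k$, and
the right side tends to $c_k^{1/2^k}/n_*$. The left side thus tends to
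$\kappa/n_*$, which exceeds one for $n_*=2$. \qed

\section{Validation at Growing Order}

This section proves Theorem~\ref{thm:main}. We write $m=m_k$. The profile of
$Q$ is $(\ell_Q,x_Q)$, and $f_Q(s)=h_k(s,x_Q)$. We use the two distances
\begin{align*}
d(Q,Q')&=\sup_{u\le t}\max\big\{|\Lambda_Q-\Lambda_{Q'}|(u),\
|\Lambda_Q^c-\Lambda_{Q'}^c|(u)\big\},\\
\|Q-Q'\|&=\sup_{u\le t}\max\big\{|y_Q-y_{Q'}|(u),\ |\nu_Q-\nu_{Q'}|(u)\big\}.
\end{align*}
Applying the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90} to $y$ and
$\nu$ gives
\begin{equation}\label{eq:dkw}
P(\|P_n-P\|>b)\le4e^{-2nb^2},\qquad b>0.
\end{equation}

\subsection{Simultaneous comparison of all orders}

\begin{lemma}[Time-shift comparison]\label{lem:shift}
If $d(Q,Q')\le\varepsilon$, then $f_Q(s)\le f_{Q'}(s+\varepsilon)$ for all $s$
and all $k\ge1$. In particular,
\[
f_{Q'}(\ell_{Q'}-2\varepsilon)\le h_k(Q)\le f_{Q'}(\ell_{Q'}+2\varepsilon).
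\]
\end{lemma}

\begin{proof}
The bound on $\Lambda_Q-\Lambda_{Q'}$ gives $q_Q(s)\le q_{Q'}(s+\varepsilon)$.
By \eqref{eq:profile},
\[
\log x_Q(s)\le s+\varepsilon+\Lambda_{Q'}^c\{q_{Q'}(s+\varepsilon)\}
=\log x_{Q'}(s+\varepsilon).
\]
Each $w_i$ is nonnegative and nondecreasing on $[1,\infty)$. Shifting all
variables in \eqref{eq:I} by $\varepsilon$ proves the first claim. The second
follows by symmetry and $|\ell_Q-\ell_{Q'}|\le\varepsilon$.
\end{proof}

\begin{lemma}[Effect of a shift]\label{lem:lip}
Under (A1)--(A4), there is $\ell_1<\ell$ such that, for all $k\ge1$,
\[
f(s')\le e^{Km(s'-s)}f(s),\qquad \ell_1\le s\le s'.
\]
\end{lemma}

\begin{proof}
Put $\ell_0=\Lambda(t_0)$ and $\ell_1=(\ell_0+\ell)/2$. By (A4) and
\eqref{eq:profile}, $\log x$ is $K_0$-Lipschitz on $(\ell_0,\infty)$. Since
$x\ge e^{\ell_0}$ there, $\log z$ is Lipschitz with constant
$K_1=K_0/(1-e^{-\ell_0})$. Map $(0,s)$ onto $(0,s')$ by the identity on
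$(0,\ell_0]$ and affinely on the rest. This map moves each point by at most
$s'-s$, and its slope is at most $1+(s'-s)/(\ell_1-\ell_0)$. Substitute it for
each of the $r\le m$ variables in \eqref{eq:I}. The claim follows with
$K=K_1+1/(\ell_1-\ell_0)$.
\end{proof}

Put $\delta_n=\|P_n-P\|+1/n$. By Lemmas~\ref{lem:shift} and~\ref{lem:lip} and
Appendix Lemma~\ref{lem:dist}, there is $\delta_0>0$ such that
\begin{equation}\label{eq:ratio}
\big|\log\{h_k(P_n)/h_k(P)\}\big|\le Km_k\delta_n
\quad\text{for all }k\ge1,\quad\text{on }\{\delta_n\le\delta_0\}.
\end{equation}
The same $K$ and $\delta_0$ can be used for every $P_\theta$ with
$1\le\theta\le2$. Indeed, (A4) persists with the same $K_0$, the numbers
$\ell_0$ and $\ell$ are multiplied by $\theta$, and the at-risk probability at
$t$ is at least $y(t)S(t)$. With \eqref{eq:dkw}, this proves \eqref{eq:uniform}
and shows that (i) implies (iii) and (iv).

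\subsection{Asymptotic normality}

Assume (i), so that $m=o(\sqrt n)$. Let $\phi$ be the influence function of
$h_k$ and put $\sigma=mh_k(P)$. Lemma~\ref{lem:lip} gives
$f'(\ell-)\le K\sigma$. By Lemma~\ref{lem:weights}, both $\alpha$ and
$B(0)=\int\beta$ are then at most $K\sigma$. Rewrite \eqref{eq:phi} as
\[
\phi=\int_0^t\frac{\alpha\circ\Lambda}{y}\,dN
-\int_0^t\frac{(\alpha+\beta)\circ\Lambda}{y}\,Y\,d\Lambda+B(0).
\]
The first integrand is nondecreasing. Integrating that term by parts, we obtain
for all laws $Q$ and $Q'$
\begin{equation}\label{eq:phibound}
\|\phi\|_\infty\le K\sigma,\qquad
\Big|\int\phi\,d(Q-Q')\Big|\le K\sigma\|Q-Q'\| .
\end{equation}

The expansion \eqref{eq:taylor} does not apply to $P_n$, which has no density
with respect to $P$. We therefore pass through a histogram, following the
familiar principle that a Lipschitz bound upgrades directional to Hadamard
differentiability \citep{Sha90}. Fix $\eta>0$ and take $P_n^*$ from Appendix
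Lemma~\ref{lem:hist}. Put $\varepsilon=d(P_n,P_n^*)$ and
$\varepsilon^*=d(P_n^*,P)$. Both are $O_p(n^{-1/2})$, so
$m(\varepsilon+\varepsilon^*)\le1$ with probability tending to one. Write $f^*$
and $\ell^*$ for the quantities belonging to $P_n^*$. On that event,
Lemma~\ref{lem:shift}, the convexity of $f^*$, Lemma~\ref{lem:shift} again and
Lemma~\ref{lem:lip} give in turn
\begin{align*}
|h_k(P_n)-h_k(P_n^*)|
&\le f^*(\ell^*+2\varepsilon)-f^*(\ell^*-2\varepsilon)\\
&\le4\varepsilon m\,f^*(\ell^*+2\varepsilon+1/m)\\
&\le4\varepsilon m\,f(\ell+2\varepsilon^*+2\varepsilon+1/m)
\le K\sigma\varepsilon .
\end{align*}
By \eqref{eq:taylor},
\[
h_k(P_n^*)-h_k(P)-\int\phi\,dP_n^*=O_p(m\sigma/n)=o_p(\sigma/\sqrt n).
\]
Combining these bounds with \eqref{eq:phibound} and Lemma~\ref{lem:dist} yields
\[
\frac{\sqrt n}{\sigma}\Big|h_k(P_n)-h_k(P)-\int\phi\,dP_n\Big|
\le K\sqrt n\,\|P_n-P_n^*\|+o_p(1),
\]
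where $K$ does not depend on $\eta$. Since $\eta$ is arbitrary,
Lemma~\ref{lem:hist} shows that the left side is $o_p(1)$.

By \eqref{eq:bounds}, $E\phi^2=h_{k+1}\ge h\sigma^2$. The standardized
variables $\phi(Z_i)/h_{k+1}^{1/2}$ are therefore uniformly bounded, and
Lindeberg's theorem gives
\[
W_n:=\frac{\sqrt n\,\{h_k(P_n)-h_k(P)\}}{h_{k+1}(P)^{1/2}}
=\frac{\hH_{n,k}-H_{n,k}}{H_{n,k+1}^{1/2}}\Rightarrow N(0,1).
\]
Statement (iii) at order $k+1$ now gives the studentized limit in
\eqref{eq:clt}.

\subsection{Consistency for the actual sampling variance}

We still assume (i). As in the moment argument of \citet{Rod24}, we bound
fourth moments separately on a good event and on its complement. We have
\[
|W_n|\le h^{-1/2}\,\frac{\sqrt n}{m}\,\Big|\frac{h_k(P_n)}{h_k(P)}-1\Big| .
\]
On $\{\delta_n\le\delta_0\}$, and for $m\le\sqrt n$, \eqref{eq:ratio} bounds
this by $K\sqrt n\,\delta_n\exp(K\sqrt n\,\delta_n)$. By \eqref{eq:dkw}, the
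fourth moments of this bound are bounded in $n$.

On every sample, \eqref{eq:bounds} gives $h_k(P_n)\le c_kn^m$, while
$h_k(P)\ge\ell$. Thus $W_n^4\le\exp(Km\log n)=e^{o(n)}$. The event
$\{\delta_n>\delta_0\}$ has exponentially small probability, so it contributes
$o(1)$ to $EW_n^4$.

It follows that $W_n^2$ is uniformly integrable and
$\operatorname{Var}(W_n)\to1$. This is the first assertion in \eqref{eq:clt}.
Together with (iii) at order $k+1$, it proves (ii).

\subsection{Necessity of the threshold}\label{sec:nec}

Let $\theta\ge1$ and $\varepsilon=(\theta-1)\ell$. The profile of $P_\theta$
has length $\ell+\varepsilon$ and satisfies
$\log x_\theta(s)=s+\Lambda^c\{q(s/\theta)\}$. For $s\le\ell$ we have
$(s+\varepsilon)/\theta\ge s$. Hence
$x_\theta(s+\varepsilon)\ge e^\varepsilon x(s)$, and so also
$z_\theta(s+\varepsilon)\ge e^\varepsilon z(s)$. Every term of $h_k$ has degree
$m_k$ in $(x,z)$. Therefore
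\begin{equation}\label{eq:separate}
h_k(P_\theta)\ge e^{m_k(\theta-1)\ell}\,h_k(P).
\end{equation}
The likelihood ratio of one observation is
$\theta^{N(t)}e^{-(\theta-1)\Lambda(X\wedge t)}=1+O(\theta-1)$, uniformly in
$Z$. For $\theta_n=1+b/\sqrt n$ with $b$ fixed, the likelihood ratio of the
sample thus has bounded second moment. By the Cauchy--Schwarz inequality, every
event $\mathcal E$ satisfies
\begin{equation}\label{eq:contig}
P_{\theta_n}^{\,n}(\mathcal E)\le K_b\,P^n(\mathcal E)^{1/2}.
\end{equation}

We now use Le Cam's two-point argument. If (iv) holds, then \eqref{eq:contig}
gives $\tilde h_n/h_k(P)\to1$ under $\theta_n=1+n^{-1/2}$ as well. Hence
$h_k(P_{\theta_n})/h_k(P)\to1$, and \eqref{eq:separate} gives (i).

If (ii) or (iii) holds, there are constants $a_n>0$ with $h_j(P_n)/a_n\toP1$,
where $j=k+1$ or $j=k$. By \eqref{eq:ratio}, we can choose $R$ such that, for
large $n$ and all $\theta\in[1,2]$,
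\[
|\log\{h_j(P_n)/h_j(P_\theta)\}|\le Rm_j/\sqrt n
\]
has $P_\theta$-probability at least $1/2$. Take $b=(2R+1)/\ell$. By
\eqref{eq:contig}, $h_j(P_n)/a_n\to1$ also under $P_{\theta_n}$. Consequently
\[
|\log\{a_n/h_j(P_\theta)\}|\le Rm_j/\sqrt n+o(1)
\qquad\text{for }\theta=1\text{ and }\theta=\theta_n .
\]
With \eqref{eq:separate}, this gives
$(2R+1)m_j/\sqrt n\le2Rm_j/\sqrt n+o(1)$, which implies (i). The proof of
Theorem~\ref{thm:main} is complete. \qed

\begin{remark}[Arbitrary censoring]
The implication (iv)$\Rightarrow$(i) does not use (A4). Without (A4),
\eqref{eq:uniform} also survives on average over time. Let
$\varepsilon=d(P_n,P)$ and $0<\ell_0<\ell$. At a time $u$ with $\Lambda(u)=s$,
Lemma~\ref{lem:shift} bounds the absolute log-error of order $k$ by
$\log\{f(s+2\varepsilon)/f(s-2\varepsilon)\}$. For $\varepsilon\le\ell_0/4$,
its integral over $s\in[\ell_0,\ell]$ is at most
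\[
4\varepsilon\log\{f(\ell+2\varepsilon)/f(\ell_0-2\varepsilon)\}
\le Km_k\varepsilon
\]
by \eqref{eq:bounds}, simultaneously for all $k$.
\end{remark}

\section{Iteration on the Original Greenwood Scale}

This section proves Theorem~\ref{thm:G}.

\subsection{Domination by the positive recursion}

The functional $\ell=\Lambda(t)$ has influence function $\int_0^tdM/y$. Let $F$
be any real combination of integrals \eqref{eq:I}. By the product rule,
$\Gamma(e^{b\ell}F)=e^{2b\ell}\,\Gamma_bF$, where $\Gamma_bF$ is \eqref{eq:rec}
with $\alpha+bF$ in place of $\alpha$. Hence
\[
g_k=S(t)^{2^k}F_k,\qquad F_1=h,\qquad F_{k+1}=\Gamma_{-2^k}F_k .
\]
Define also $\bar F_1=h$ and $\bar F_{k+1}=\Gamma_{2^k}\bar F_k$. Expand both
recursions as in Lemma~\ref{lem:rec}. By induction,
$\bar F_k\in\mathcal C_{m_k}$, and its coefficients dominate the absolute
values of those of $F_k$.

Now $e^{2^k\ell}\bar F_k=\Gamma^k\{1/S(t)\}$. Without censoring,
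$1/S(t)=h_1+1$, so this functional equals $p_{k+1}(e^\ell)$ by \eqref{eq:pk}.
Thus $\bar F_k^\circ=c_{k+1}$, and \eqref{eq:envelope} gives the upper bound in
(a). Nonnegativity holds because every empirical profile is that of a law in
$\mathcal P$, where $g_k$ is a variance. Finally,
$c_{k+1}\le(\kappa^2)^{2^k}$ and $\hS_n\le n_*/(n_*+1)$. Therefore
$\hG_{n,k}\le n_*\{\kappa^2/(n_*+1)\}^{2^k}$, and $\kappa^2<7$ completes the
proof of (a).

\subsection{The no-censoring case}

Here $g_{k+1}=S(1-S)(dg_k/dS)^2$. With $S=\sin^2\omega$, this reads
$g_{k+1}=\frac14(dg_k/d\omega)^2$. Induction gives
\begin{equation}\label{eq:sine}
g_k=4^{-k}\sin^2(2^k\omega).
\end{equation}
Part (b) follows from the double-angle formula. This is the classical solution
of the logistic map \citep{UvN47}.

\subsection{Life-table designs}

We use two published facts about real polynomials.
\begin{enumerate}[label=(P\arabic*),leftmargin=2.6em]
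\item If $p\not\equiv0$ has one variable and degree at most $d$, the set
$\{|p'|\ge b|p|\}\subset\mathbb R$ has measure at most $Kd/b$, with $K$
absolute \citep[Section~5.6]{BE95}.
\item If $p\not\equiv0$ has $D$ variables and degree at most $d$, the points of
a fixed box within distance $\varepsilon\le1/d$ of its real zero set have
measure at most $Kd\varepsilon$. Here $K$ depends only on $D$ and the box
\citep{Won93}.
\end{enumerate}

The profile of $P_\xi$ has one segment for each odd $i$. On it, $x$ runs from
$\xi_1\cdots\xi_{i-1}$ to $\xi_1\cdots\xi_i$ with $dx=x\,ds$. As in
Remark~\ref{rem:counts}, $F_k$ is therefore a polynomial of degree at most
$m=m_k$ in each $\xi_i$, and
\[
g_k(\xi)=(\xi_1\xi_3\cdots\xi_D)^{-2^k}F_k(\xi).
\]
Setting the even coordinates equal to one gives \eqref{eq:sine}, so
$F_k\not\equiv0$. Let $\hat\xi_i$ be the ratio of the risk-set sizes before and
after stage $i$. Whenever these ratios are finite, $g_k(P_n)=g_k(\hat\xi)$.
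Also, $\hat\xi-\xi=O_p(n^{-1/2})$ uniformly on compact boxes. The stages are
conditionally binomial, so their influence functions are orthogonal and
\begin{equation}\label{eq:table}
g_{k+1}=\sum_{i=1}^D\xi_1\cdots\xi_{i-1}\,\xi_i^2(\xi_i-1)\,(\partial_ig_k)^2 .
\end{equation}

\emph{Sufficiency.} Let $m=o(\sqrt n)$ and fix $R\ge1$. Put
$p=|\nabla F_k|^2-R^2m^2F_k^2$. Comparing degrees shows that $p\not\equiv0$. By
(P1), applied along coordinate lines, $\Xi\cap\{p\ge0\}$ has measure at most
$K/R$. By (P2), the points of $\Xi$ within distance $R/\sqrt n$ of $\{p=0\}$
have measure $o(1)$. Around every other $\xi\in\Xi$, we have $p<0$ on the ball
of radius $R/\sqrt n$. On that ball $\log g_k$ is $(K+R)m$-Lipschitz, so it
varies by $o(1)$. Letting first $n\to\infty$ and then $R\to\infty$ proves
relative consistency in measure.

\emph{Necessity.} We first find a compact box $\Xi$, an index $i$ and $c>0$
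such that, for all large $k$,
\begin{equation}\label{eq:steep}
E_k=\{\xi\in\Xi:\ g_k>0,\ \partial_i\log g_k\ge cm\}
\quad\text{has measure at least }c .
\end{equation}
For $J=0$, take $\Xi=[2,3]$. By \eqref{eq:sine}, the points with
$\cot(2^k\omega)\le-1$ give \eqref{eq:steep}.

For $J\ge1$, take $i=2$ and keep the other coordinates in $[2,3]$. Then $g_k$
is a polynomial in $\xi_2$ of degree at most $m$. Let $e_k$ be its coefficient
of $\xi_2^m$. Letting $\xi_2\to\infty$ in \eqref{eq:table} gives
$e_{k+1}\ge e_k^2$. The coefficient $e_1$ is bounded away from zero, so
$e_k\ge K^{-m}$. The bound behind (a) gives $g_k\le K^m$ for $\xi_2\in[2,3]$.
The complex roots $\zeta_1,\dots,\zeta_m$ of $g_k$ thus satisfy
\[
\sum_{j=1}^m\int_2^3\log|\xi_2-\zeta_j|\,d\xi_2\le Km .
\]
Each integral is at least $-2$, and it is at least $\log(R-3)$ if
$|\zeta_j|>R>4$. Hence at most $Km/\log(R-3)$ roots have modulus greater than
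$R$.

Let $\xi_2\in[2R,4R]$. Each root of modulus at most $R$ contributes
$\operatorname{Re}(\xi_2-\zeta_j)^{-1}\ge1/(5R)$ to $\partial_2\log g_k$. By
(P1), the other roots together contribute at most $m/(20R)$ in absolute value,
outside a set of measure $KR/\log(R-3)$. For a sufficiently large fixed $R$, we
obtain $\partial_2\log g_k\ge m/(20R)$ on at least half of $[2R,4R]$. This
proves \eqref{eq:steep}.

Suppose now that $m/\sqrt n$ is bounded below along a subsequence. Every line
in direction $i$ meets $E_k$ in at most $Km$ intervals, because
$\partial_i\log g_k$ is rational of degree $O(m)$. Let $\xi'$ be $\xi$ shifted
by $b/m$ in that direction. For small fixed $b>0$, the set of $\xi$ with
$[\xi,\xi']\subset E_k$ then has measure at least $c/2$. For these points,
\[
g_k(\xi')\ge e^{cb}g_k(\xi),\qquad |\xi'-\xi|=O(n^{-1/2}).
\]
For small fixed $\eta$, no estimate is within relative error $\eta$ of both
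values. The likelihood ratio of one observation is $1+O(n^{-1/2})$, so
\eqref{eq:contig} holds uniformly for these pairs. The two error probabilities
therefore have a sum bounded away from zero. Integration over $\xi$ proves (c).
\qed

\section{Discussion}\label{sec:disc}

The regress that starts with the Greenwood sum behaves differently in absolute
and in relative terms. Its terms vanish doubly exponentially once three
subjects remain at risk. Their relative uncertainty, however, grows like $2^k$,
so each further order requires four times as many subjects. Up to that limit,
every formula gives a valid standard error for the one before it.

The results are less complete on the original Greenwood scale. The size bound
there holds for every sample, but we do not claim that its constant is sharp.
The threshold is proved only for finitely many censoring times and in measure
over the parameters. Its extension to continuous censoring is open, since the
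time-shift comparison needs positive coefficients. On the log scale, it remains
to find the weakest replacement for (A4) at a fixed time point, and the limit
laws when $4^k$ is proportional to $n$.

\section{Appendix}

\begin{lemma}[Comparison of distances]\label{lem:dist}
Let each of $Q$ and $Q'$ either belong to $\mathcal P$ or be the empirical law
of $n$ observations without tied failures. If $y_Q(t),y_{Q'}(t)\ge p$ and
$np\ge2$, then
\[
d(Q,Q')\le4p^{-2}\big(\|Q-Q'\|+1/n\big).
\]
\end{lemma}

\begin{proof}
Write $\delta=\|Q-Q'\|$. Replacing $1/y_Q$ by $1/y_{Q'}$ changes
$\int_0^ud\nu_Q/y_Q$ by at most $\delta/p^2$. Since $1/y_{Q'}$ is
nondecreasing, replacing $\nu_Q$ by $\nu_{Q'}$ then changes it by at most
$2\delta/p$. For a law in $\mathcal P$, this integral is $\Lambda_Q(u)$. For an
empirical law, $\Lambda_Q(u)$ exceeds it by at most
$\sum_jn_j^{-2}\le1/(np^2)$. Finally, $|\log y_Q-\log y_{Q'}|\le\delta/p$.
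\end{proof}

\begin{lemma}[Histogram approximation]\label{lem:hist}
For each $\eta>0$, there are random laws $dP_n^*=(1+\psi_n)\,dP$ with
$\|\psi_n\|_\infty=O_p(n^{-1/2})$ and
\[
n^2E\|P_n-P_n^*\|^4\le16(\eta+1/n).
\]
\end{lemma}

\begin{proof}
For each value of $\Delta$, divide $[0,t]$ into finitely many single points and
intervals, each interval cell having probability at most $\eta$. Add the cell
$\{X>t\}$ and discard null cells. On a cell $A$, let $1+\psi_n=P_n(A)/P(A)$.
The first claim follows because the partition is fixed and finite.

Each set $\{X\ge u\}$ or $\{X\le u,\Delta=1\}$ with $u\le t$ cuts at most two
cells, and these are interval cells. Let $N_A$ be the number of observations in
such a cell. Let $D_A$ be the Kolmogorov distance between their empirical law
and $P(\cdot\mid A)$, with $D_A=0$ if $N_A=0$. Then
$\|P_n-P_n^*\|\le2\max_AN_AD_A/n$. Integrating the
Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $N_A$ gives
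$E(N_A^4D_A^4\mid N_A)\le N_A^2$. Hence
\[
n^2E\|P_n-P_n^*\|^4\le\frac{16}{n^2}\sum_AEN_A^2
\le16\sum_A\Big\{P(A)^2+\frac{P(A)}n\Big\}\le16(\eta+1/n).\qedhere
\]
\end{proof}

\end{document}
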